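# Sandbox Games Without a Prior: Tight Bounds for Anti-Malware That Replays Recorded Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sandbox game of Sikdar et al., anti-malware (AM) that defends every machine holds malware (M) to a quarter of them, provided it knows the distribution of real machines or can emulate the machine at hand. We show that this guarantee can be approached with neither ability. In our model, AM faithfully replays recordings of earlier machines. It makes at most $n$ recordings, stores $b$, runs each sample in at most $k$, and does not share verdicts between machines. M sees what AM stores, chooses every real machine adaptively, and rewrites its program up to $s$ times. Suppose that $k\le b\le n$ and $s\le n$, that there are at least $n+2$ environment types, and that there are at least $n$ machines, all defended. Then the optimal fraction of machines lost is

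$$\frac{k^k}{(k+1)^{k+1}}+\Theta\left(\frac1b+\frac1{k^{1/3}n^{2/3}}+\sqrt{\frac{s}{kn}}+\frac sn\right),$$

with absolute constants. The first term is unavoidable even with perfect emulation. For fixed $k$ and $b$, we find the exact limit as $(s+1)/n\to0$. In the same limit, if some machines are undefended and AM can record them too, we find the exact coverage threshold for protecting almost all defended machines against a best response.

## 1 Introduction

Anti-malware (AM) tests a suspicious program by running it in a *sandbox* before admitting it to a real machine. Malware (M) answers by inspecting its surroundings and deciding whether to attack or hide. Sikdar et al. [11] modeled this contest as a game. They showed that an AM which defends every machine can protect three quarters of them, and no more. Their two optimal strategies are to draw the sandbox from the true distribution of machines, and to emulate the very machine being defended.

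Both strategies ask a great deal of AM. Real environments keep changing, and convincing imitations of them are expensive [8, 13]. Malware developers also learn the fingerprints of deployed sandboxes and rewrite their programs to avoid them [3]. A more modest AM copies a real machine now and then and reuses the copy as a sandbox. Its sandboxes are then few, out of date, and known to its opponent.

Sikdar et al. close by asking about an AM that does not know the distribution, about limits on its ability to generate sandboxes, and about limits on what M observes. We treat these together through the following question:

*How much protection can AM guarantee by replaying earlier machines, with no assumption on how future machines relate to them?*

### 1.1 Our Contributions

AM keeps a *library* of $b$ images and commits to a strategy. Then $T$ real machines arrive, one per round. Each round has three stages.

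**Stage 1:** M sees the library, may rewrite its program, and chooses the real machine.

**Stage 2:** AM runs the program in at most $k$ images. If it hides in all of them, it runs on the real machine.

**Stage 3:** AM may record the real machine and store it in the library.

AM makes at most $n$ recordings and M makes at most $s$ rewrites. As in [11], the program's behavior depends only on the environment, a sandbox presents its environment faithfully, and a verdict affects only one machine. We assume $k\le b\le n\le T$ and $s\le n$. The lower bounds also use that there are at least $n+2$ environment types.

A program that attacks everywhere with probability $1/(k+1)$ compromises at least a fraction

$$c_k=\frac{k^k}{(k+1)^{k+1}}$$

of the machines, whatever AM can emulate. The case $c_1=1/4$ is the bound of [11]. In our game M can also ensure that no machine ever matches an image in the library, so one might expect AM to do much worse. Our main results are:

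- **An exact value.** When every machine is defended, $k$ and $b$ are fixed, and $(s+1)/n\to0$, the optimal loss tends to an explicit number $v(k,b)$ (Theorem 1). AM achieves it by overwriting images at random. If M must fix its programs and machines in advance, $k$ images already give the limit $c_k$ (Theorem 2).
- **The cost of every resource.** When every machine is defended, we determine the loss in excess of $c_k$ up to absolute constants, simultaneously in $k,b,n$ and $s$ (Theorem 3). For $k=1$ and small $\varepsilon$, a loss of $1/4+\varepsilon$ takes $\Theta(1/\varepsilon)$ images and $\Theta(\varepsilon^{-3/2}+s\varepsilon^{-2})$ recordings. These numbers do not grow with the number of machines or types.
- **A sharp coverage threshold.** Suppose that AM defends a fraction $D$ of the machines and can also record undefended ones. In the limit of Theorem 1, AM can protect almost all defended machines against a best response if $D<1/(1+v(k-1,b-1))$, and cannot if $D$ exceeds this number (Theorem 4). For large libraries the threshold approaches $1/2$, $4/5$ and $27/31$ with one, two and three runs.

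The upper bounds rest on an identity (Lemma 1). Up to the change in a bounded potential, M's payoff on a machine that enters the library equals the payoff it would get on the image that leaves. M chooses what enters, but AM chooses what leaves, and it can choose at random.

## 2 Related Work

**Anti-analysis.** Blackthorne et al. [3] extract fingerprints from commercial emulators. Miramirkhani et al. [8] separate sandboxes from real machines by traces of everyday use. Sui et al. [13] do so by traces of recently adopted AI software, and find that imitating these is more expensive than detecting shallow imitations. These findings motivate our adversary.

**Online Learning and Sampling.** The closest mathematical antecedent is due to Mannor, Shamma and Arslan [7]. They show that a recency-weighted average of past outcomes is a weakly calibrated forecast for every binary sequence. That phenomenon already explains why $c_k$ is approachable when AM records and stores every machine and M never rewrites. Our results concern bounded storage, few recordings and rewrites, and include matching lower bounds.

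Random replacement is a known way to sample with a bias toward recent data [1]. It is also a classical paging rule [10], and we borrow from paging the adversary that always requests a missing item [12]. Ben-Eliezer and Yogev [2] show that keeping a reservoir sample representative against an adaptive adversary can require a size that grows with the number of tests. Our library need not be representative, and its size does not depend on the number of possible programs.

**Game Theory.** Theorems 1–3 of [11] are our benchmarks. They concern one sandbox run and an AM that can generate any environment. The third gives complete protection when $D\le1/2$, using the distribution of undefended machines. The malware program is an absent-minded decision maker [9], and $c_k$ comes from the standard calculation for such agents. Simulated tests of strategic agents are also studied in [4, 6, 14], where the simulator is part of the given model. Here AM must assemble its tests from environments chosen by its opponent.

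## 3 Modeling the Replay Game

**Real World Settings.** Let $\mathcal M$ be a finite set of environment types. One of them is a *stock image* that AM can always build. Throughout,

$$1\le k\le b\le n\le T,\qquad 0\le s\le n,\qquad |\mathcal M|\ge n+2,\qquad K=k+1.$$

Until Section 6, every machine is defended.

**AM's Strategy Space.** The library $L_t$ in round $t$ has $b$ slots, all initially holding the stock image. After seeing the type $r_t$ of the real machine, AM selects a multiset $S_t$ of at most $k$ sandboxes. Each is an image in $L_t$ or the stock image. Afterwards AM may record $r_t$ and write it into any slots, at most $n$ times in all. Its choices may depend on all machines seen so far and on its own coins. They do not depend on M's program or on earlier verdicts.

**Malware's Strategy Space.** A *program* is a function $\rho:\mathcal M\to[0,1]$. Each execution in environment $m$ attacks independently with probability $\rho(m)$. Knowing AM's strategy and the entire past, including $L_t$, M chooses a program $\rho_t$ and a type $r_t$. A *rewrite* is a round with $\rho_t\ne\rho_{t-1}$, and at most $s$ are allowed. Keeping one program and drawing machines from a fixed distribution, as in [11], is a special case.

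**Utility Function.** M receives the *loss*

$$\Lambda=\frac1T\sum_{t=1}^T\mathbb E\Big[\rho_t(r_t)\prod_{m\in S_t}\big(1-\rho_t(m)\big)\Big],$$

and AM receives $1-\Lambda$.

**Solution Concept.** AM commits first, so the *value* is $V=\inf_{\mathrm{AM}}\sup_{\mathrm M}\Lambda$. To describe it, mark a uniformly random set of $j$ out of $N\ge k+1$ items. The probability that one given item is marked and $k$ other given items are not is

$$F_k(N,j)=\frac jN\prod_{i=1}^k\Big(1-\frac{j-1}{N-i}\Big)=\frac jN\cdot\frac{\binom{N-j}{k}}{\binom{N-1}{k}}.$$

We define

$$v(k,b)=\max_{0\le j\le b+1}F_k(b+1,j).$$

In particular $v(k,k)=1/K$. The same formula gives $v(0,b)=1$.

**The Refresh Strategy.** Given numbers $W_1,\dots,W_T>0$, let $\mu_t=\frac1k\ln(1+k/W_t)$, so that $\mu_t\le1/W_t$. In round $t$, the strategy REFRESH does the following.

1. Run the program in $k$ distinct slots chosen uniformly at random.
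2. Overwrite each slot with $r_t$ independently with probability $1-e^{-\mu_t}$.

We analyze REFRESH without the limit on recordings, and enforce the limit by stopping after the $n$-th. The number of rounds with a recording is a sum of independent Bernoulli variables with mean at most $b\sum_t1/W_t$. If the mean is at most $n/2$, Chebyshev's inequality shows that the number exceeds $n$ with probability at most $2/n$. Stopping then changes the loss by at most $2/n$. We call this the *stopping cost*.

## 4 The Value When AM Defends Every Machine

We begin by showing that the obvious ways of using past machines fall short.

**Example 1.** Let $k=1$, and let AM record every machine. M uses two types, $\mathsf A$ and $\mathsf B$, and one program that attacks exactly on $\mathsf B$.

Suppose AM draws its sandbox uniformly from all earlier machines. This is the empirical version of the EXISTENCE strategy of [11]. M presents $\tau=\lfloor T/e\rfloor$ machines of type $\mathsf A$ and then only type $\mathsf B$. The loss is $\frac1T\sum_{t>\tau}\frac{\tau}{t-1}$, which tends to $1/e>1/4$.

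Suppose instead that AM draws uniformly from the last $3\ell$ machines. M alternates between runs of $2\ell$ machines of each type. After $i$ machines of a $\mathsf B$-run, the window holds $\min\{2\ell,3\ell-i\}$ machines of type $\mathsf A$. The average of this number over the run is at least $7\ell/4$. So the long-run loss is at least $7/24>1/4$, however large $\ell$ is. ∎

We now analyze REFRESH. Fix a program $\rho$. For a multiset $B$ of environments, let $U_j(B)$ be the average of $\prod(1-\rho(m))$ over all choices of $j$ distinct positions of $B$. Thus M's payoff on machine $r$ against library $L$ is $\rho(r)U_k(L)$.

Let $\circ$ be a fictitious environment with $\rho(\circ)=0$. For $|L|=b$ and $|B|=b+1$, define

$$A(L)=U_K(L+\circ),\qquad H(B)=\frac1{b+1}\sum_{m\in B}\rho(m)\,U_k(B-m).$$

Sums over multisets count multiplicity. The function $A$ takes values in $[0,1]$ and is our potential. The number $H(B)$ is M's payoff when a random member of $B$ is the real machine and the others form the library.

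**Lemma 1.** *For every $B$ of size $b+1$ and every $m\in B$,*

$$A(B-m)=U_K(B)+\frac K{b+1}\,\rho(m)\,U_k(B-m).\tag{1}$$

*Consequently, for every library $L$ and type $r$,*

$$\sum_{m\in L}\big[A(L-m+r)-A(L)\big]=K\big[H(L+r)-\rho(r)U_k(L)\big].\tag{2}$$

*Proof.* A random set of $K$ positions of $B$ contains the position of $m$ with probability $K/(b+1)$. In that case its other $k$ positions are uniform in $B-m$. Replacing $m$ by $\circ$ raises its factor from $1-\rho(m)$ to $1$, which gives (1).

For $B=L+r$, the left side of (2) equals $\sum_{m\in B}[A(B-m)-A(B-r)]$. Substituting (1) gives (2). ∎

Next we bound $H$. The second bound below says that $H$ can be close to $c_k$ only when the potential is close to $a^*=(k/K)^K$.

**Lemma 2.** *For every program, library $L$ and type $r$, we have $H(L+r)\le v(k,b)\le1/K$ and*

$$H(L+r)\le c_k+\frac4{b+1}-\frac{(A(L)-a^*)^2}{4K}.$$

*In particular, $v(k,b)\le c_k+4/(b+1)$.*

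*Proof.* Let $B=L+r$ and $N=b+1$. Mark each position of $B$ independently with its attack probability. Both $H(B)$ and $A(L)$ are multilinear in these probabilities, so they are the expectations of their values at the random marks. By Jensen's inequality, it suffices to treat attack probabilities in $\{0,1\}$.

If $j$ positions are marked, then $H(B)=F_k(N,j)\le v(k,b)$. Moreover, $KF_k(N,j)$ is the probability that $K$ draws without replacement contain exactly one mark. Hence $v(k,b)\le1/K$.

We use a theorem of Diaconis and Freedman [5]: for $K$ draws from an urn of $N$ balls of two colors, any event determined by the colors has probabilities with and without replacement that differ by at most $2K/N$. Put $y=j/N$ and $\alpha=(1-y)^K$. This theorem and (1) give

$$KH(B)\le Ky(1-y)^k+\frac{2K}N,\qquad |A(L)-\alpha|\le\frac{3K}N.$$

Now $Ky(1-y)^k=g(\alpha)$, where $g(x)=K(x^{k/K}-x)$. We have $g(a^*)=Kc_k$ and $g'(a^*)=0$. Also $g''(x)=-\frac kKx^{-1-1/K}\le-\frac12$ on $(0,1]$. Therefore $g(\alpha)\le Kc_k-\frac14(\alpha-a^*)^2$.

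Finally, $(\alpha-a^*)^2\ge(A(L)-a^*)^2-2|A(L)-\alpha|$. Combining these inequalities proves the bound, with error $2/N+3/(2N)\le4/N$. ∎

**Lemma 3.** *Consider a round of REFRESH with parameter $W$, and condition on the past and on M's choices $\rho,r$. Let $L$ and $L'$ be the libraries before and after the round, and put*

$$\Delta=\frac{W+k}{K}\big(A(L)-\mathbb E A(L')\big).$$

*Then M's payoff $p=\rho(r)U_k(L)$ satisfies*

$$p\le v(k,b)+\frac1W+\Delta,\tag{3}$$

$$p\le c_k+\frac4{b+1}+\frac2W-\frac{(A(L)-a^*)^2}{4K}+\Delta.\tag{4}$$

*Proof.* Give each slot an independent exponential clock of rate $1$. Let $L(u)$ be $L$ with every slot whose clock has rung by time $u$ overwritten by $r$. Then $L'$ is distributed as $L(\mu)$, where $\mu=\frac1k\ln(1+k/W)$. Put

$$a(u)=\mathbb EA(L(u)),\qquad h(u)=\mathbb EH(L(u)+r),\qquad p(u)=\rho(r)\,\mathbb EU_k(L(u)).$$

Each slot is overwritten at rate $1$, and overwriting it again changes nothing. So (2) gives $a'(u)=K(h(u)-p(u))$.

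Any $k$ given slots are all untouched at time $u$ with probability $e^{-ku}$. Hence $p(u)\ge e^{-ku}p$. Since $\int_0^\mu e^{-ku}du=1/(W+k)$, integration gives

$$p\le(W+k)\int_0^\mu h(u)\,du+\Delta\le\Big(1+\frac kW\Big)\max_{u\le\mu}h(u)+\Delta\le\max_{u\le\mu}h(u)+\frac1W+\Delta.$$

Here we used $\mu\le1/W$ and $h\le1/K$. The first bound of Lemma 2 now gives (3).

For (4), note that $|a'|\le K$, so $|a(u)-a(0)|\le K/W$ for $u\le\mu$. Lemma 2 and Jensen's inequality give

$$h(u)\le c_k+\frac4{b+1}-\frac{(a(u)-a^*)^2}{4K}\le c_k+\frac4{b+1}+\frac1{2W}-\frac{(a(0)-a^*)^2}{4K}.$$

Since $a(0)=A(L)$, this proves (4). ∎

**Theorem 1.** *In the game of Section 3, with every machine defended,*

$$v(k,b)\le V\le v(k,b)+(b+4)\sqrt{\frac{s+1}{n}}.$$

*REFRESH with a constant parameter achieves the upper bound.*

*Proof.* Write $A_t$ for the potential under $\rho_t$, and set $\rho_{T+1}=\rho_T$. The numbers $A_t(L_{t+1})$ and $A_{t+1}(L_{t+1})$ agree unless M rewrites, and they always differ by at most $1$. Hence $\sum_t[A_t(L_t)-A_t(L_{t+1})]\le s+1$. Taking expectations in (3) and summing, with $W_t=W$, gives

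$$\Lambda\le v(k,b)+\frac1W+\frac{(s+1)(W+k)}{KT}.\tag{5}$$

Let $\delta=\sqrt{(s+1)/n}$. We may assume $\delta\le1$. Take $W=2bT/(n\delta)$, so that the mean number of recordings is at most $n/2$. The two error terms in (5) are at most $\delta$ and $(b+1)\delta$. The stopping cost is at most $2\delta$. This proves the upper bound.

For the lower bound, M fixes $b+1$ types other than the stock image and marks $j$ of them uniformly at random. Its only program attacks exactly the marked types. In each round it presents the first of the $b+1$ types that is missing from the library.

The machines and AM's choices are independent of the marks. The sandboxes include at most $k$ of the other $b$ types. So M succeeds in each round with probability at least $F_k(b+1,j)$. Choosing the best $j$ gives $V\ge v(k,b)$. ∎

In this limit, the gap between $v(k,b)$ and $c_k$ is exactly what M gains by watching AM. Call M *oblivious* if it fixes all programs and machines before round $1$, knowing only AM's strategy.

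**Theorem 2.** *When every machine is defended and M is oblivious, REFRESH with $k$ slots achieves loss at most $c_k+(k+4)\sqrt{(s+1)/n}$. No strategy guarantees less than $c_k$.*

*Proof.* Fix the sequence of machines and programs, and fix $W$. Without stopping, the contents of the slots are independent and identically distributed, with a law that does not depend on the number of slots. So the loss with $k$ slots equals the loss with any $b'\ge k$ slots.

Apply (5) with $b'\to\infty$. By Lemma 2, it holds with $c_k$ in place of $v(k,b)$. Now choose $W$ as in Theorem 1 with $b=k$. The constant program $\rho\equiv1/K$ gives the lower bound. ∎

## 5 The Cost of Limited Storage, Few Recordings, and Rewrites

We return to the adaptive M and let all parameters vary together.

**Theorem 3.** *There are absolute constants $C_1,C_2>0$ such that, in the game of Section 3 with every machine defended,*

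$$C_1E\le V-c_k\le C_2E,\qquad\text{where}\quad E=\frac1b+\frac1{k^{1/3}n^{2/3}}+\sqrt{\frac s{kn}}+\frac sn.$$

*REFRESH, run on a suitable number of slots with a time-varying parameter, achieves the upper bound.*

*Proof of the upper bound.* Put $w_t=W_t+k$ and $d_t=A_t(L_t)-a^*$, so that $|d_t|\le1$. We have $A_t(L_t)-A_t(L_{t+1})=d_t-d_{t+1}$, except at a rewrite, where the two sides differ by at most $1$. Summation by parts and the inequality $xd-d^2/4\le x^2$ give

$$\sum_{t=1}^T\Big[w_t(d_t-d_{t+1})-\frac{d_t^2}4\Big]\le w_1+w_T+\sum_{t=2}^T(W_t-W_{t-1})^2.$$

Taking expectations in (4) and summing, we obtain

$$\Lambda\le c_k+\frac4b+\frac2T\sum_t\frac1{W_t}+\frac1{KT}\Big(w_1+w_T+s\max_tw_t+\sum_{t=2}^T(W_t-W_{t-1})^2\Big).\tag{6}$$

AM records more often near the beginning and the end. Let

$$W_t=\gamma\,T^{1/3}\min\{t,T+1-t\}^{2/3},\qquad\gamma=\frac{12b}n.$$

From $\sum_{i\le T}i^{-2/3}\le3T^{1/3}$ and $(i+1)^{2/3}-i^{2/3}\le\frac23i^{-1/3}$, we get

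$$\sum_t\frac1{W_t}\le\frac6\gamma=\frac n{2b},\qquad\sum_{t=2}^T(W_t-W_{t-1})^2\le3\gamma^2T.$$

The first estimate shows that the mean number of recordings is at most $n/2$. We also have $W_1+W_T=2\gamma T^{1/3}\le\gamma^2T+1$ and $\max_tW_t\le\gamma T$. Substitute these in (6), add the stopping cost, and use $k\le b\le n\le T$:

$$\Lambda-c_k\le\frac4b+\frac n{bT}+\frac{4\gamma^2+s\gamma}K+\frac{s+3}T+\frac2n\le\frac{10}b+\frac{576\,b^2}{kn^2}+\frac{13\,sb}{kn}.\tag{7}$$

AM may use only $b'$ of its slots, for any $k\le b'\le b$. Take $b'=\max\{k,\lfloor\beta\rfloor\}$, where

$$\beta=\min\big\{b,\ k^{1/3}n^{2/3},\ \sqrt{kn/s}\big\}\ge1,$$

and the last entry is omitted if $s=0$. Then $1/b'\le2/\beta\le2E$. Since $b'\le k^{1/3}n^{2/3}$, we have $b'^2/(kn^2)\le E$. For $s\ge1$ we have $b'\le k+\sqrt{kn/s}$, so $sb'/(kn)\le E$. Applying (7) with $b'$ completes the proof. ∎

*Proof of the lower bound.* It suffices to bound $V-c_k$ below by a constant times each term of $E$. We use $c_k\ge1/(eK)$ and the following estimate, valid for integers $\ell\ge1$:

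$$F_k(K\ell,\ell)=c_k\prod_{i=1}^k\frac{1-(i-1)/(k\ell)}{1-i/(K\ell)}\ge c_k\prod_{i=1}^k\Big(1+\frac{K-i}{kK\ell}\Big)\ge c_k\Big(1+\frac1{2\ell}\Big).\tag{8}$$

**Storage.** Let $\ell=\lceil(b+1)/K\rceil\le2(b+1)/K$. In the lower bound of Theorem 1, pad the $b+1$ types with dummy items to a set of size $K\ell$, and mark $\ell$ items at random. The same argument gives $V\ge F_k(K\ell,\ell)$. By (8), $V-c_k\ge1/(4e(b+1))$.

For the remaining terms, M uses types $1,\dots,n+1$ other than the stock image, and always hides on the stock image. It presents type $r$ whenever AM has made exactly $r-1$ recordings. Apart from the stock image, AM's sandboxes then form a set $S\subseteq\{1,\dots,r-1\}$ with $|S|\le k$.

M's programs will take values in $\{0,1\}$ and will be determined by $r$ and by coins tossed at the start. The pair $(r,S)$ is independent of these coins. So it suffices to bound M's success probability for every fixed pair $(r,S)$. When we divide the types into blocks, we pad with dummy items as needed.

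**Recordings.** Let $J=\lceil(n/k)^{1/3}\rceil$, $\ell=16J^2$ and $N=K\ell$. Since $JN\ge n+1$, we can divide the types into consecutive blocks of size $N$, numbered $0,\dots,J-1$. Independently in each block $j$, mark $\ell+j$ types uniformly at random. M's only program attacks the marked types.

Let $r$ lie in block $j$, so that it is marked with probability $(\ell+j)/N$. Condition on this event and reveal the members of $S$ one by one. Suppose the first $i-1$ are unmarked. The block of the $i$-th member has at least $N-i$ unrevealed types, of which at most $\ell+j-1$ are marked. In block $j$ this is because $r$ uses one mark, and in earlier blocks it is because they have fewer marks. Hence M succeeds with probability at least $F_k(N,\ell+j)$.

For $0\le i<J$,

$$\frac{F_k(N,\ell+i+1)}{F_k(N,\ell+i)}=1-\frac{Ki+k}{(\ell+i)(k\ell-i)}\ge1-\frac{4(i+1)}{\ell^2}.$$

Since $\sum_{i<j}4(i+1)\le2J^2=\ell/8$, inequality (8) gives

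$$V\ge c_k\Big(1+\frac1{2\ell}\Big)\Big(1-\frac1{8\ell}\Big)\ge c_k\Big(1+\frac1{4\ell}\Big).$$

As $\ell\le64(n/k)^{2/3}$, we conclude that $V-c_k=\Omega(k^{-1/3}n^{-2/3})$.

**Rewrites.** Let $s\ge1$, $P=\lceil\sqrt{n/(ks)}\rceil$, $\ell=3P$ and $N=K\ell$. Divide the types into consecutive blocks of size $N$, numbered from $0$. Independently in each block, mark $\ell$ types uniformly at random. M also draws a uniform residue $\xi$ modulo $P$.

The program attacks the marked types. On entering a block $j\ge1$ with $j\equiv\xi\pmod P$, M erases all marks in earlier blocks. The last block has number at most $n/N\le sP$, so M makes at most $s$ rewrites.

For $1\le i\le k$, put $x_i=\ell/(N-i)$ and $y_i=(\ell-1)/(N-i)$. Since $N-k\ge2\ell-1$, we have $x_i\le2/3$. Therefore

$$\ln\frac{1-y_i}{1-x_i}\le\frac{x_i/\ell}{1-x_i}\le\frac{x_i}P\le\frac1P\ln\frac1{1-x_i},$$

which means that $(1-x_i)^{1-1/P}\ge1-y_i$.

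Suppose $q$ members of $S$ lie in the block of $r$. The probability that $r$ is marked and these members are not is $\frac1K\prod_{i\le q}(1-y_i)$.

Any other members of $S$ lie in earlier blocks. By revealing them one by one, we see that they were all unmarked at the start with probability at least $Q=\prod_{q<i\le k}(1-x_i)$. With probability $1/P$, all earlier marks were erased on entering the current block. So, independently of the current block, the program hides on all these members with probability at least

$$\frac1P+\Big(1-\frac1P\Big)Q\ge Q^{1-1/P}\ge\prod_{q<i\le k}(1-y_i).$$

The first step is the weighted inequality of arithmetic and geometric means. Multiplying and using (8), we get

$$V\ge F_k(N,\ell)\ge c_k\Big(1+\frac1{6P}\Big).\tag{9}$$

If $ks\le n$, then $P\le2\sqrt{n/(ks)}$ and $s/n\le\sqrt{s/(kn)}$. So (9) accounts for both remaining terms of $E$.

If $ks>n$, then $s/n$ is the larger of the two terms. Here $P=1$, so (9) gives $V-c_k\ge V/7$. It remains to show that $V\ge s/(2n)$.

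Let $P'=\lceil n/s\rceil$, and draw a uniform residue $\xi$ modulo $P'$. While type $r$ is presented, the program attacks only the smallest type $r'\ge r$ with $r'\equiv\xi\pmod{P'}$, if there is one. The program changes only on leaving a type $r\le n$ with $r\equiv\xi$. This happens at most $\lceil n/P'\rceil\le s$ times. M succeeds whenever $r\equiv\xi$, which has probability $1/P'\ge s/(2n)$. ∎

**Remark.** Sharing verdicts could help AM against a single malware family, but it does not improve these bounds against a population. Suppose that each sample comes from a freshly drawn family that AM cannot identify, and that each family rewrites at most $s$ times. The upper bounds of Theorems 1 and 3 apply to each family. For their lower bounds, take one family for each outcome of M's coins. The estimates hold for every choice of sandboxes, so they remain valid when AM knows all earlier verdicts.

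## 6 Complete Protection When There Are Undefended Machines

Fix a coverage $D\in(0,1)$. In each round, M now chooses a defended machine $r_t$ of weight $D$ and an undefended machine $r_t'$ of weight $1-D$. The two sequences may be unrelated. AM may record machines of either kind, at most $n$ in all.

Let $\Lambda$ be the loss on defended machines, as before. Let

$$X=\frac1T\sum_t\mathbb E\big[1-\rho_t(r'_t)\big]$$

be the fraction of undefended machines that M spares. Following [11], AM receives $D(1-\Lambda)$ and M receives

$$u_{\mathrm M}=(1-D)(1-X)+D\Lambda.$$

Always attacking earns at least $1-D$, so every best response does too.

**Theorem 4.** *In this game, let $D^*=1/(1+v(k-1,b-1))$.*

1. *If $D<D^*$, then AM has a strategy, not depending on $D$, against which every strategy of M with $u_{\mathrm M}\ge1-D$ has*
$$\Lambda\le\frac{14\,b}{D^*-D}\Big(\frac{s+1}n\Big)^{1/3}.$$
2. *If $D>D^*$, then against every strategy of AM, every best response has $\Lambda\ge(D-D^*)/(b+1)$. This holds even if $s=0$.*

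*Proof.* Write $v'=v(k-1,b-1)$, and note that $v'\le1$.

(1) Let $\delta=((s+1)/n)^{1/3}$. We may assume $\delta\le1$. Put

$$W=\frac{4bT}{n\delta},\qquad\theta=\frac{n\delta^2}{4T}.$$

AM reserves one slot as *bait*. In each round it runs the program in the bait, and then overwrites the bait with $r'_t$ with probability $\theta$. If $k\ge2$, it also plays REFRESH on the defended machines, using the other $b-1$ slots, $k-1$ runs, and parameter $W$. The number of recordings is again a sum of independent Bernoulli variables, with mean at most $bT/W+\theta T\le n/2$. We first ignore stopping.

Let $m_t$ be the bait in round $t$. Put $z_t=1-\rho_t(m_t)$ and $Z=\frac1T\sum_t\mathbb Ez_t$. Conditional on the past and on M's choices in round $t$,

$$z_t-\mathbb E\big[1-\rho_t(m_{t+1})\big]=\theta\big(z_t-(1-\rho_t(r'_t))\big).$$

The expectations of the left sides telescope except at rewrites, so they sum to at most $s+1$. Hence

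$$Z\le X+\frac{s+1}{\theta T}=X+4\delta.$$

If $k=1$, then $\Lambda\le Z=v'Z$.

If $k\ge2$, the loss in round $t$ is $z_t\,\rho_t(r_t)U_{k-1}(L_t)$, where $L_t$ consists of the other slots. Apply (3) with $k-1$ and $b-1$, and multiply it by $z_t\in[0,1]$. The terms $z_t[A_t(L_t)-A_t(L_{t+1})]$ telescope except when the program or the bait changes. Their expected sum is therefore at most $1+s+\theta T$. Since $(W+k-1)/k\le W$, we get

$$\Lambda\le v'Z+\frac1W+\frac{W(1+s+\theta T)}T\le v'Z+\delta+5b\delta.$$

Stopping changes each of $\Lambda$ and $X$ by at most $2/n\le2\delta$. So for every $k$ and every strategy of M,

$$\Lambda\le v'X+(5b+9)\delta\le v'X+14b\delta.\tag{10}$$

If $u_{\mathrm M}\ge1-D$, then $X\le D\Lambda/(1-D)$. Substitute this in (10), and use

$$1-\frac{v'D}{1-D}=\frac{D^*-D}{D^*(1-D)}\ge D^*-D.$$

This gives the stated bound.

(2) Choose $j\le b$ with $F_{k-1}(b,j)=v'$. M plays the strategy from the lower bound of Theorem 1 with $j$ marks, and presents the missing type as both machines. Then $X=(b+1-j)/(b+1)\ge1/(b+1)$, and

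$$\Lambda\ge F_k(b+1,j)=\frac{b+1-j}{b+1}\,F_{k-1}(b,j)=v'X.$$

This strategy therefore satisfies

$$u_{\mathrm M}-(1-D)\ge X\big(Dv'-(1-D)\big)=X\,\frac{D-D^*}{D^*}\ge\frac{D-D^*}{b+1}.$$

A best response earns at least as much. Since every strategy has $\Lambda\ge u_{\mathrm M}-(1-D)$, the claim follows. ∎

**Impact.** For $k=1$ the threshold is $1/2$. Thus, for $D<1/2$, a single image approaches the complete protection of [11, Theorem 3] without knowledge of any distribution. One more run and one more image raise the threshold to $2/3$.

## 7 Guidelines for AM

Table 1 lists the limiting losses and thresholds for small $k$.

| Runs $k$ | Loss, $b=k$ | Loss, $b=10$ | Loss, $b\to\infty$ | $D^*$, $b=k$ | $D^*$, $b=10$ | $D^*$, $b\to\infty$ |
|---|---|---|---|---|---|---|
| 1 | 0.500 | 0.273 | 0.250 | 0.500 | 0.500 | 0.500 |
| 2 | 0.333 | 0.170 | 0.148 | 0.667 | 0.783 | 0.800 |
| 3 | 0.250 | 0.127 | 0.105 | 0.750 | 0.851 | 0.871 |

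*Table 1: The loss $v(k,b)$ under full coverage, and the threshold $D^*$.*

Within our model, the results suggest the following.

- **Overwrite images at random, regardless of age.** Uniform sampling from the whole past or from a sliding window can leave a constant gap (Example 1).
- **Record much more often than M rewrites.** For fixed $k$ and full coverage, $V$ tends to $c_k$ if and only if $b\to\infty$ and $s/n\to0$.
- **Match the library to the recording budget.** About $\max\{k,\min\{k^{1/3}n^{2/3},\sqrt{kn/s}\}\}$ slots suffice. Further slots improve the excess loss by at most a constant factor.
- **If coverage is below $D^*$, spend one run on a copy of an undefended machine.**

## 8 Conclusions and Future Work

The guarantees of the sandbox game can be approached without a prior, a stable population, or the ability to emulate the machine being defended. Faithful replay of a few earlier machines is enough, even when M chooses those machines and sees the library. Under full coverage, we determined the cost of limited storage, few recordings and malware rewrites up to constant factors.

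Several questions remain. We have not found the sharp constants in Theorem 3, or the optimal loss when $D^*\le D<1$. Our model also assumes that a replay cannot be told apart from the machine it records. It would be valuable to know the optimal loss when replays can be recognized with some probability, and when AM can link samples to their families.
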